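\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}{Problem}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\N}{\mathbf N}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\I}{\mathcal I}
\newcommand{\cat}{{}^{\frown}}
\DeclareMathOperator{\supp}{supp}

\title{On Fubini's theorem for shy sets, nuclearity and objective consistent
estimates in abelian Polish groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairs of abelian Polish groups for which Fubini's theorem holds for shy
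(Haar null) sets are determined. The answer depends on a local F{\o}lner
condition, which for separable Fr\'echet spaces is equivalent to nuclearity.
If an abelian Polish group $G$ satisfies this condition, then for every Borel
family of shy subsets of $G$ and every prior distribution on its parameters, a
single measure is transverse to almost all members of the family. If $G$ does
not satisfy it, there is a Borel family of shy sets, indexed by $[0,1]$, such
that every point of $G$ belongs to almost all of them. For abelian Polish
groups $H$ and $G$, every Borel subset of $H\times G$ with shy sections in $G$
is shy exactly when $H$ is countable, or $G$ is locally compact, or $H$ is
locally compact and $G$ is locally F{\o}lner. As an application, consider a
statistical structure with at least two parameters and a consistent estimate,
in a locally F{\o}lner abelian Polish group that is not locally compact. It has
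an objective consistent estimate if and only if some non-shy Borel set is null
for all its measures.
\end{abstract}

\section{Introduction}

Haar null sets have been used in the theory of estimation to explain why point
null hypotheses are so often rejected. Suppose that $y\in\R^\N$ is an infinite
sample from a Gaussian law with unknown mean, and that the hypothesis ``the mean
is $\theta$'' is accepted when the arithmetic means of $y$ converge to $\theta$.
The acceptance region lies in a proper Borel vector subspace of $\R^\N$, so it
is Haar null, or shy, in the sense of \cite{Chr,HSY}. Thus every hypothesis is
rejected by ``almost every'' sample.

Kintsurashvili, Kiria and Pantsulaia \cite{KKP} call a consistent estimate
\emph{objective} if none of its level sets is shy or prevalent. They ask when a
consistent estimate in a non-locally-compact Polish group with an invariant
metric can be replaced by an objective one. They show that it can if there are
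continuum many parameters and one level set is prevalent.

In the argument above the hypothesis is fixed first and the sample is typical
for it. A statistician has one sample and tests many hypotheses with it. So let
$B_\theta\subseteq G$ be the acceptance region of the hypothesis $\theta$,
depending on $\theta$ in a Borel way, and let $\lambda$ be a prior distribution.
This leads to the following question.
\begin{quote}
\emph{If every $B_\theta$ is shy, does ``almost every'' sample $y\in G$ satisfy
$\lambda(\{\theta:y\in B_\theta\})=0$?}
\end{quote}
This is Fubini's theorem for shy sets. We shall see that a positive answer in a
group $G$ also settles the question of \cite{KKP} in that group.

The answer is positive in locally compact groups. In the paper that introduced
Haar null sets, Christensen \cite{Chr} showed that it is negative in Hilbert
space: there is a Borel family of shy sets, indexed by the circle, such that
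every vector lies in almost all of them. This example, and a failure of another
kind in $\Z^\N\times\Z^\N$, are discussed in \cite[Section~5.1]{EN}. On the
positive side, Solecki \cite{Sol01} used amenability to describe the shy sets of
countable products of amenable locally compact groups by means of product
measures; see also Banakh \cite{Ban}. We know of no earlier description of the
groups, or of the Fr\'echet spaces, in which Christensen's phenomenon occurs.

The present paper gives this description for all abelian Polish groups. We call
$G$ \emph{locally F{\o}lner} if every neighbourhood $U$ of zero contains a
neighbourhood $V$ such that each finite subset of $V$, however large, leaves some
probability measure on $U$ almost invariant (Definition~\ref{d:folner}). The
answer to the question is positive in every locally F{\o}lner group. Every other
abelian Polish group contains an example like Christensen's. Among separable
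Fr\'echet spaces the answer is positive exactly for the nuclear ones. So it is
positive for $\R^\N$ and $C^\infty[0,1]$, and negative for $C^k[0,1]$ with $k$
finite.

The paper is arranged as follows.

Section~2 collects notation and known facts. In Section~3 we find, in a locally
F{\o}lner group, one measure transverse to almost all members of a Borel family
of shy sets. The individual transverse measures are not assumed to depend
measurably on the parameter. Section~4 constructs the counterexample in every
other abelian Polish group from a spectral gap of a killed random walk. It ends
with the main result, Theorem~\ref{t:main}. Section~5 treats Fr\'echet spaces.
In Section~6 we decide, for every pair $H,G$ of abelian Polish groups, whether a
Borel subset of $H\times G$ with shy sections must be shy, and whether it can be
prevalent. In Section~7 we split every non-shy Borel subset of a
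non-locally-compact locally F{\o}lner group into continuum many non-shy Borel
sets. This gives a criterion for the existence of objective consistent estimates
in those groups. The criterion is not proved here for other groups, and
non-abelian groups are not considered. All proofs are in ZFC.

\section{Auxiliary notions and facts from measure theory and descriptive set
theory}

Throughout, $G$ is an abelian Polish group with a complete invariant metric $d$.
We write $|x|=d(x,0)$ and $U(r)=\{x:|x|<r\}$, and we fix a countable dense
subgroup $Q$ of $G$. All measures are Borel probability measures unless the
contrary is stated. The shift of $\alpha$ by $x$ is
$\alpha_x(S)=\alpha(S-x)$. The total variation norm is normalized so that
$\|\alpha-\beta\|=2\sup_S|\alpha(S)-\beta(S)|$.

For $B\subseteq\Theta\times G$ we put $B_\theta=\{y:(\theta,y)\in B\}$ and
$B^y=\{\theta:(\theta,y)\in B\}$. For $a,b\in\N^\N$, the notation $a\le^* b$
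means that $a(n)\le b(n)$ for all large $n$.

\begin{defn}[\cite{Chr,HSY}]
A measure $\mu$ is \emph{transverse} to a Borel set $S\subseteq G$ if
$\mu(S+g)=0$ for all $g\in G$. A set is \emph{shy} if it lies in a Borel set that
has a transverse measure. It is \emph{prevalent} if its complement is shy, and
\emph{Haar ambivalent} if it is neither shy nor prevalent.
\end{defn}

The shy sets form a proper $\sigma$-ideal. In a locally compact group they are
the sets of Haar measure zero \cite{Chr}. By restriction, a transverse measure
can always be taken with compact support.

A measure $\nu$ is \emph{$K$-quasi-invariant} if $\nu_x$ and $\nu$ have the same
null sets for every $x\in K$.

\begin{lem}\label{l:basic}
Let $\mu$ be transverse to a Borel set $S$, and let $\nu$ be any measure on $G$.

(i) We have $\nu(S-x)=0$ for $\mu$-almost every $x$.

(ii) If $\mu$ is carried by a compact set $K$ and $\nu$ is $K$-quasi-invariant,
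then $\nu$ is transverse to $S$.
\end{lem}

\begin{proof}
Part (i) follows from $\int\nu(S-x)\,d\mu(x)=\int\mu(S-y)\,d\nu(y)=0$. For (ii),
apply (i) to $S+g$. It gives $x\in K$ with $\nu(S+g-x)=0$, and then
$\nu(S+g)=0$.
\end{proof}

\begin{defn}\label{d:folner}
The group $G$ is \emph{locally F{\o}lner} if for every $\varepsilon>0$ there is
$\delta>0$ with the following property. For every finite $F\subseteq U(\delta)$
there is a measure $\alpha$ with compact support contained in $U(\varepsilon)$
such that
\[
\|\alpha_x-\alpha\|<\varepsilon\qquad\text{for all }x\in F.
\]
\end{defn}

The definition does not depend on the choice of $d$. Since abelian groups are
amenable, almost invariant measures always exist. The content of the definition
is that their supports stay small as $F$ grows.

The next lemma expresses the connection between shy sets and non-dominating sets
found by Solecki \cite{Sol01}; see also \cite{Ban}. We include its short proof.

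\begin{lem}\label{l:profile}
Let $G$ be non-locally-compact. There are Borel functions $\pi_n:G\to\N$
$(n\in\N)$, each bounded on compact sets, such that for every $f\in\N^\N$ the set
\begin{equation}\label{e:profile}
\{y:\pi_n(y)\le f(n)\text{ for infinitely many }n\}
\end{equation}
is shy. In particular, $\sigma$-compact subsets of $G$ are shy.
\end{lem}

\begin{proof}
The ball $U(2^{-n})$ is not totally bounded. So for some $r_n>0$ it contains an
infinite set $P_n$ whose points are at mutual distance at least $2r_n$. Write
$Q=\{q_0,q_1,\dots\}$ and put $\pi_n(y)=\min\{k:|y-q_k|<r_n\}$. This function is
Borel and bounded on compact sets.

Given $f$, take independent random elements $X_n$, with $X_n$ uniform on
$2^n(f(n)+1)$ points of $P_n$, and let $X=\sum_nX_n$. An open ball of radius
$r_n$ contains at most one point of any translate of $P_n$. Conditioning on the
summands other than $X_n$, we get $\Pr(\pi_n(g+X)\le f(n))\le2^{-n}$ for every
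$g$. By the Borel--Cantelli lemma, the law of $X$ is transverse to the set
\eqref{e:profile}.
\end{proof}

We use the standard facts on analytic sets from \cite{Kec}. Analytic sets are
universally measurable and have the Baire property. By the Jankov--von Neumann
theorem, an analytic relation has a selector that is measurable for the
$\sigma$-algebra generated by the analytic sets. We also need the following two
results.

\begin{lem}[{\cite[Theorem~5.2]{Bla}; compare \cite{Tal}}]\label{l:chop}
For every comeager family $\mathcal C$ of subsets of $\N$ there are a set
$Y_0\subseteq\N$ and a partition of $\N$ into consecutive finite intervals
$I_1,I_2,\dots$ such that $Y\in\mathcal C$ whenever $Y\cap I_j=Y_0\cap I_j$ for
infinitely many $j$.
\end{lem}

\begin{lem}[{\cite[Proposition~4.6]{KST}}]\label{l:kst}
A Borel graph on a Polish space with all degrees less than a finite number $m$
has a proper Borel colouring with $m$ colours.
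\end{lem}

\section{A common transverse measure for a family of shy sets in a locally
F{\o}lner group}

In this section $G$ is locally F{\o}lner. We first construct a family of
measures, indexed by $\N^\N$, that suffices to test all shy sets. It plays the
part of the product measures in \cite{Sol01}.

For $n\in\N$ choose $\delta_n$ as in Definition~\ref{d:folner} for
$\varepsilon=2^{-n}$, in such a way that $\delta_n$ decreases to zero. Enumerate
$Q\cap U(\delta_n)$ as $q_{n,0},q_{n,1},\dots$, with repetitions allowed. For
$k\in\N$ choose a measure $\alpha^{n,k}$ with compact support in $U(2^{-n})$ such
that
\[
\|\alpha^{n,k}_x-\alpha^{n,k}\|<2^{-n}
\qquad\text{for }x\in\{q_{n,0},\dots,q_{n,k}\}.
\]
Let $\kappa$ be a measure on $Q$ that gives positive mass to every point of $Q$.
For $b\in\N^\N$ put
\[
\beta^b=\alpha^{0,b(0)}*\alpha^{1,b(1)}*\cdots,\qquad \nu^b=\kappa*\beta^b .
\]
The infinite convolution is the law of a uniformly convergent random series. The
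map $b\mapsto\nu^b$ is weakly continuous.

\begin{lem}\label{l:qi}
For every compact $K\subseteq G$ there is $a\in\N^\N$ such that $\nu^b$ is
$K$-quasi-invariant whenever $a\le^*b$. Hence for every shy Borel set $S$ there
is $a$ such that $\nu^b$ is transverse to $S$ whenever $a\le^*b$.
\end{lem}

\begin{proof}
Choose finite sets $F_n\subseteq Q$ with $K\subseteq F_n+U(\delta_n/2)$. Choose
$a(n)$ such that
\[
(F_{n+1}-F_n)\cap U(\delta_n)\subseteq\{q_{n,0},\dots,q_{n,a(n)}\}.
\]
Let $a\le^*b$, write $\beta=\beta^b$, and let $x\in K$. Pick $x_n\in F_n$ with
$|x-x_n|<\delta_n/2$. Then $x_{n+1}-x_n\in U(\delta_n)$. Convolution does not
increase total variation, so $\|\beta_{x_{n+1}-x_n}-\beta\|<2^{-n}$ for all large
$n$. Thus $\|\beta_{x_l-x_m}-\beta\|\le2^{1-m}$ for large $m$ and all $l>m$. The
norm is weakly lower semicontinuous, and letting $l\to\infty$ gives
\begin{equation}\label{e:tail}
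\|\beta_{x-x_m}-\beta\|=\|\beta_{x_m-x}-\beta\|\le2^{1-m}
\qquad\text{for all large }m.
\end{equation}

Let $Z$ be a Borel set with $\nu^b(Z)=0$. Then $\beta(Z+Q)=0$. Since $x_m\in Q$,
\eqref{e:tail} yields
\[
\beta(Z+Q\pm x)=\beta(Z+Q\pm(x-x_m))\le2^{1-m}
\]
for all large $m$. Hence $\nu^b(Z\pm x)=0$, which proves the first assertion. The
second follows from Lemma~\ref{l:basic}(ii).
\end{proof}

Transversality is a coanalytic relation, so the Jankov--von Neumann theorem does
not directly select transverse measures. The next lemma takes its place. It is a
parametrized form of the known alternative between Laver trees and Hechler trees
for definable subsets of $\N^\N$; see \cite{GRSS,Mil}.

\begin{lem}\label{l:select}
Let $\Theta$ be a Polish space, and let $\I$ be either the ideal of meager sets
or the null ideal of a measure on $\Theta$. Let $D\subseteq\Theta\times\N^\N$ be
analytic. Then there are a Borel set $\Theta_0$, a Borel map
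$\theta\mapsto b_\theta\in\N^\N$ on $\Theta_0$, and a set $Z\in\I$ such that:

(i) $b_\theta\notin D_\theta$ for all $\theta\in\Theta_0$;

(ii) if $\theta\notin\Theta_0\cup Z$, then for every $a\in\N^\N$ there is
$b\in D_\theta$ with $b\ge a$.
\end{lem}

\begin{proof}
Write $D$ as the projection of a closed set
$C\subseteq\Theta\times\N^\N\times\N^\N$. For finite sequences $s,t$ and a
function $h:\N^{<\N}\to\N$ put
\begin{align*}
D^t_\theta&=\{b:(\theta,b,w)\in C\text{ for some }w\supset t\},\\
H(s,h)&=\{b\supset s: b(n)\ge h(b|n)\text{ for all }n\ge|s|\}.
\end{align*}
Here $|s|$ is the length of $s$, and $b|n$ is the initial segment of $b$ of
length $n$.

Call a Borel set $E\subseteq\Theta$ \emph{$(s,t)$-small} if there is a Borel map
$\theta\mapsto h_\theta$ on $E$ with $H(s,h_\theta)\cap D^t_\theta=\emptyset$ for
all $\theta\in E$. A countable union of such sets is again such a set, and $\I$
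satisfies the countable chain condition. So there is an $(s,t)$-small set
$E_{s,t}$ that contains every other one modulo $\I$. Let
$\theta\mapsto h^{s,t}_\theta$ be a corresponding map.

\textbf{Step 1.} Let $Y_{s,t}$ be the set of all $\theta$ such that no element of
$D^t_\theta$ extends $s$. This set is coanalytic, and each of its Borel subsets
is $(s,t)$-small. Hence $Y_{s,t}\setminus E_{s,t}\in\I$.

\textbf{Step 2.} Let $Z_{s,t}$ be the set of all $\theta$ for which there is $h$
such that
\begin{equation}\label{e:step}
\theta\in E_{b|(|s|+i+1),\,t\cat i}
\qquad\text{for all }b\in H(s,h)\text{ and all }i\in\N.
\end{equation}
We show that $Z_{s,t}\setminus E_{s,t}\in\I$. Condition \eqref{e:step} involves
only finite initial segments of $b$, so it is Borel in $(\theta,h)$. By the
Jankov--von Neumann theorem, there is a Borel set $E\subseteq Z_{s,t}$ with
$Z_{s,t}\setminus E\in\I$ on which a solution $h_\theta$ of \eqref{e:step} can be
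chosen in a Borel way.

For a finite sequence $v$, let $h'_\theta(v)$ be the maximum of $h_\theta(v)$ and
of those numbers
\[
h_\theta^{\,v|(|s|+i+1),\,t\cat i}(v),\qquad |s|+i+1\le|v|,
\]
that are defined. Let $\theta\in E$, $b\in H(s,h'_\theta)$ and $i\in\N$, and put
$s'=b|(|s|+i+1)$. By \eqref{e:step} we have $\theta\in E_{s',t\cat i}$. By the
choice of $h'_\theta$ we have $b\in H(s',h_\theta^{s',t\cat i})$. Therefore
$b\notin D_\theta^{t\cat i}$. As $i$ was arbitrary, $b\notin D^t_\theta$. So $E$
is $(s,t)$-small, and the claim follows.

\textbf{Step 3.} Put $\Theta_0=E_{\emptyset,\emptyset}$ and define $b_\theta$
recursively by $b_\theta(n)=h_\theta^{\emptyset,\emptyset}(b_\theta|n)$. Then (i)
holds. Put
\[
Z=\bigcup_{s,t}\bigl((Y_{s,t}\cup Z_{s,t})\setminus E_{s,t}\bigr)\in\I.
\]
Let $\theta\notin\Theta_0\cup Z$ and $a\in\N^\N$, and set $h(v)=a(|v|)$. Whenever
$\theta\notin E_{s,t}$, we have $\theta\notin Z_{s,t}$, so \eqref{e:step} fails
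for this $h$. Starting from $s_0=t_0=\emptyset$, we thus obtain strictly
increasing chains $(s_k)$ and $(t_k)$ such that $\theta\notin E_{s_k,t_k}$ for
all $k$ and $b=\bigcup_ks_k$ satisfies $b\ge a$. Since $\theta\notin Y_{s_k,t_k}$
for all $k$ and $C$ is closed, $(\theta,b,\bigcup_kt_k)\in C$. Hence
$b\in D_\theta$.
\end{proof}

\begin{thm}\label{t:positive}
Let $G$ be a locally F{\o}lner abelian Polish group, $\Theta$ a Polish space and
$B\subseteq\Theta\times G$ a Borel set.

(i) The set $\{\theta:B_\theta\text{ is shy}\}$ is universally measurable and has
the Baire property.

(ii) Let $\lambda$ be a measure on $\Theta$. If $B_\theta$ is shy for
$\lambda$-almost every $\theta$, then one measure on $G$ is transverse to
$B_\theta$ for $\lambda$-almost every $\theta$.
\end{thm}

\begin{proof}
The function $(\theta,b,g)\mapsto\nu^b(B_\theta+g)$ is Borel
\cite[17.25]{Kec}. Hence
\[
D=\{(\theta,b):\nu^b(B_\theta+g)>0\text{ for some }g\in G\}
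\]
is analytic. Apply Lemma~\ref{l:select}. If $\theta\in\Theta_0$, then
$\nu^{b_\theta}$ is transverse to $B_\theta$. If $\theta\notin\Theta_0\cup Z$,
then $B_\theta$ is not shy, by Lemma~\ref{l:qi}. So the set in (i) differs from
$\Theta_0$ by a member of $\I$. This holds for each admissible choice of $\I$,
which proves (i).

For (ii), let $\I$ be the null ideal of $\lambda$. Then $\lambda(\Theta_0)=1$.
Since $\nu^b\ge\kappa(\{0\})\beta^b$, the measure $\beta^{b_\theta}$ is
transverse to $B_\theta$ for $\theta\in\Theta_0$. The law of $b_\theta$ is
carried by a $\sigma$-compact set. So there are $c_0,c_1,\ldots\in\N^\N$ such
that almost every $\theta$ satisfies $b_\theta\le c_j$ for some $j$. All measures
$\beta^b$ with $b\le c_j$ are carried by the compact set
\[
K_j=\Bigl\{\sum_nx_n:\ x_n\in\bigcup_{k\le c_j(n)}\supp\alpha^{n,k}\Bigr\}.
\]
Take $a_j$ for $K_j$ from Lemma~\ref{l:qi}, and choose $b$ with $a_j\le^*b$ for
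all $j$. Then $\nu^b$ is $K_j$-quasi-invariant for every $j$. By
Lemma~\ref{l:basic}(ii) it is transverse to almost every $B_\theta$.
\end{proof}

\section{A construction of a counterexample in a group that is not locally
F{\o}lner}

Until the end of Theorem~\ref{t:negative}, $G$ is not locally F{\o}lner. Fix
$\varepsilon\in(0,1)$ for which no $\delta$ satisfies Definition~\ref{d:folner},
and put $W=U(\varepsilon/2)$. The first two steps of the next proof are a local
form of Kesten's spectral criterion for amenability \cite{Kes}.

\begin{lem}\label{l:potential}
For all $\delta,\eta>0$ there are a symmetric finitely supported measure $\tau$
on $U(\delta)$ and a Borel function $u:G\to[0,\infty)$ such that $u\ge1$ on $W$
and
\begin{equation}\label{e:potential}
\sum_x(\tau*\tau)(x)\,u(y+x)\le\eta\,u(y)\qquad\text{for all }y\in W.
\end{equation}
\end{lem}

\begin{proof}
Put $c=\varepsilon^2/16$ and choose $m\ge1$ with $(1-c)^{2m}\le\eta/2$. Put
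$\delta'=\min(\delta,\varepsilon/4)/m$. There is a finite $F\subseteq U(\delta')$
such that $\max_{x\in F}\|\alpha_x-\alpha\|\ge\varepsilon$ for every finitely
supported measure $\alpha$ on $U(\varepsilon)$.

\textbf{Step 1.} Consider the vectors $t\in\R^F$ for which some such $\alpha$
satisfies $t_x\ge\|\alpha_x-\alpha\|$ for all $x\in F$. They form a convex set
disjoint from the open convex set $(-\infty,\varepsilon)^F$. A functional
separating the two sets has non-negative coefficients. Normalizing it, we obtain
a probability vector $(w_x)_{x\in F}$ such that
\begin{equation}\label{e:average}
\sum_{x\in F}w_x\|\alpha_x-\alpha\|\ge\varepsilon
\end{equation}
for every finitely supported measure $\alpha$ on $U(\varepsilon)$.

\textbf{Step 2.} We work in the real space $\ell^2(G)$, taken with respect to
counting measure. Let $\rho$ be the law of a step that is $0$ with probability
$1/2$, and otherwise is $\pm x$, with a fair sign and with $x$ drawn according to
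$w$. Put $P\varphi(y)=\sum_x\rho(x)\varphi(y+x)$. This operator is self-adjoint
and $0\le P\le I$.

Let $\varphi$ be a unit vector with finite support in $U(\varepsilon)$, and write
$\varphi_x=\varphi(\cdot-x)$. For the measure $\alpha=\varphi^2$, the
Cauchy--Schwarz inequality gives
$\|\alpha_x-\alpha\|\le2\|\varphi_x-\varphi\|_2$. By \eqref{e:average},
\[
\langle(I-P)\varphi,\varphi\rangle
=\frac14\sum_{x\in F}w_x\|\varphi_x-\varphi\|_2^2\ge c .
\]
So the operator $P_0=1_{U(\varepsilon)}P\,1_{U(\varepsilon)}$ has norm at most
$1-c$.

Put $\tau=\rho^{*m}$. This measure is symmetric and is carried by $U(\delta)$.
Put $R=1_WP^{2m}1_W$. A path of $2m$ steps that starts in $W$ stays in
$U(\varepsilon)$. Hence $R=1_WP_0^{2m}1_W$, and $\|R\|\le\eta/2$.

\textbf{Step 3.} The operator $R$ is given by finite sums, so it acts on all
functions on $G$, and it preserves Borel measurability. The value
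$R^k\varphi(y)$ depends only on the restriction of $\varphi$ to $y+S_k$, where
$S_k=\supp\rho^{*2mk}$. Since $G$ is abelian, $S_k$ has at most $(4mk+1)^{\#F}$
elements. Consequently, for every $y$,
\[
0\le R^k1_W(y)\le R^k1_{y+S_k}(y)\le(\eta/2)^k(4mk+1)^{\#F/2}.
\]
Thus $u=\sum_{k\ge0}\eta^{-k}R^k1_W$ is a bounded Borel function. It is at least
$1$ on $W$, vanishes outside $W$, and satisfies $Ru=\eta(u-1_W)\le\eta u$. This
is \eqref{e:potential}.
\end{proof}

By \eqref{e:potential}, each point of $W$ has a larger value of $u$ than most of
its neighbours. On the other hand, a finite configuration has at most one strict
maximum. The next lemma plays these two facts against each other.

\begin{lem}\label{l:lists}
Let $k\ge2$ and $\delta>0$. There are a finite set
$\Omega\subseteq U(\delta)^k$, a measure $\lambda$ with support $\Omega$, and
sets $L(y)\subseteq\Omega$ depending on $y\in G$ in a Borel way, such that:

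(i) $\lambda(L(y))\le1/k$ for every $y\in G$;

(ii) if $\omega\in\Omega$, $z\in G$ and $z+\omega(i)\in W$ for all $i$, then
$\omega\in L(z+\omega(i))$ for all but at most one $i\in\{1,\dots,k\}$.
\end{lem}

\begin{proof}
Take $\tau$ and $u$ from Lemma~\ref{l:potential} with $\eta=k^{-3}$. Let
$\Omega=(\supp\tau)^k$ and let $\lambda$ be the product of $k$ copies of $\tau$.
Put $L(y)=\emptyset$ for $y\notin W$. For $y\in W$ put
\[
L(y)=\{\omega:\ u(y-\omega(i)+\omega(j))\ge u(y)\text{ for some }i\ne j\}.
\]
For $i\ne j$, the difference $\omega(j)-\omega(i)$ has law $\tau*\tau$. By
\eqref{e:potential} and Markov's inequality, $\lambda(L(y))\le k^2\eta=1/k$.

In the situation of (ii), $\omega\notin L(z+\omega(i))$ implies
$u(z+\omega(j))<u(z+\omega(i))$ for all $j\ne i$. This can happen for at most one
$i$.
\end{proof}

For $n\ge1$ let $\Omega_n,\lambda_n,L_n$ be given by Lemma~\ref{l:lists} with
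$k=2^n$ and $\delta=2^{-n-2}\varepsilon$. Put $\Theta^*=\prod_n\Omega_n$ and
$\lambda^*=\prod_n\lambda_n$. Define a Borel subset of $\Theta^*\times G$ by
\begin{equation}\label{e:S}
S=\{(\theta,y):\text{ there is }q\in Q\text{ such that }
\theta_n\in L_n(y-q)\text{ for all large }n\}.
\end{equation}

\begin{thm}\label{t:negative}
Let $G$ be an abelian Polish group that is not locally F{\o}lner. Then
$\lambda^*(S^y)=0$ for every $y\in G$, while $S_\theta$ is prevalent for every
$\theta\in\Theta^*$. Moreover, the sets $G\setminus S_\theta$ have transverse
measures that are all carried by one compact set.
\end{thm}

\begin{proof}
The first assertion holds because $Q$ is countable and
$\lambda_n(L_n(y-q))\le2^{-n}$.

Fix $\theta$. Let $i_n$ be independent and uniform on $\{1,\dots,2^n\}$, and put
$X=\sum_{n\ge1}\theta_n(i_n)$. Then $|X|\le\varepsilon/4$. The $n$-th summand
lies in a finite subset of $U(2^{-n-2}\varepsilon)$ that does not depend on
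$\theta$. Hence $X$ takes its values in a compact set that does not depend on
$\theta$.

Given $g\in G$, choose $q\in Q$ with $|g-q|<\varepsilon/4$. Then $g-q+X$ always
lies in $W$. Condition on all $i_l$ with $l\ne n$, and apply
Lemma~\ref{l:lists}(ii) with $z=g-q+\sum_{l\ne n}\theta_l(i_l)$. We obtain
\[
\Pr\bigl(\theta_n\notin L_n(g+X-q)\bigr)\le2^{-n}.
\]
By the Borel--Cantelli lemma, $g+X\in S_\theta$ almost surely. So the law of $X$
is transverse to $G\setminus S_\theta$.
\end{proof}

We can now answer the question of the Introduction.

\begin{thm}\label{t:main}
For an abelian Polish group $G$ the following conditions are equivalent.

(i) $G$ is locally F{\o}lner.

(ii) For every compact $K\subseteq G$ there is a $K$-quasi-invariant measure on
$G$.

(iii) If $\lambda$ is a measure on a Polish space $\Theta$, and
$B\subseteq\Theta\times G$ is a Borel set with $\lambda$-almost all sections
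$B_\theta$ shy, then one measure is transverse to $\lambda$-almost all
$B_\theta$.

(iv) For all $\lambda$ and $B$ as in (iii), the set $\{y:\lambda(B^y)>0\}$ is
shy.

(v) There is no Borel set $B\subseteq[0,1]\times G$ such that every $B_\theta$ is
shy and every $B^y$ has Lebesgue measure one.
\end{thm}

\begin{proof}
Condition (i) implies (ii) by Lemma~\ref{l:qi}, and it implies (iii) by
Theorem~\ref{t:positive}.

Assume (iii), and let $\nu$ be transverse to almost all $B_\theta$. Let $Z$ be
the Borel set $\{y:\lambda(B^y)>0\}$. For every $g$,
\[
\int\lambda(B^{y-g})\,d\nu(y)=\int\nu(B_\theta+g)\,d\lambda(\theta)=0 .
\]
Hence $\nu(Z+g)=0$, and (iv) holds. Condition (iv) implies (v) because $G$ is not
shy.

Finally, suppose that (i) fails. Take a Borel map $e:[0,1]\to\Theta^*$ that
carries Lebesgue measure to $\lambda^*$, and put
$B=\{(\theta,y):(e(\theta),y)\notin S\}$. By Theorem~\ref{t:negative}, this set
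violates (v). Let $K$ be the compact set from that theorem. A
$K$-quasi-invariant measure $\nu$ would vanish on every $B_\theta$, by
Lemma~\ref{l:basic}(ii). As every $B^y$ has measure one, this contradicts the
classical Fubini theorem. So (ii) fails as well.
\end{proof}

The acceptance regions of a point estimate are disjoint, so at most one of them
is prevalent. Theorem~\ref{t:main} shows when all of them can be made prevalent
by enlarging the estimate to a confidence set of measure zero.

\begin{cor}
Let $(\mu_\theta)_{\theta\in[0,1]}$ be measures on an abelian Polish group $G$.
Suppose that a Borel map $T:G\to[0,1]$ satisfies $\mu_\theta(T^{-1}(\theta))=1$
for all $\theta$. Then $G$ fails to be locally F{\o}lner if and only if there is
a Borel set $C\subseteq[0,1]\times G$ such that every $C^y$ is Lebesgue null,
every $C_\theta$ is prevalent, and $\mu_\theta(C_\theta)=1$ for all $\theta$.
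\end{cor}

\begin{proof}
The complement of such a set $C$ violates (v). Conversely, if $B$ violates (v),
let $C$ be the union of the complement of $B$ and $\{(T(y),y):y\in G\}$.
\end{proof}

\begin{cor}\label{c:maps}
Let $G$ and $G'$ be abelian Polish groups such that $G$ is locally F{\o}lner and
$G'$ is not. Then for every Borel map $f:G\to G'$ some shy Borel subset of $G'$
has a non-shy preimage.
\end{cor}

\begin{proof}
Let $B$ violate (v) for $G'$. If all the sets $f^{-1}(B_\theta)$ were shy, then
the set $\{(\theta,y):(\theta,f(y))\in B\}$ would violate (v) for $G$.
\end{proof}

\begin{ex}\label{x:lc}
A locally compact abelian Polish group is locally F{\o}lner, since a measure
equivalent to Haar measure gives (ii). An abelian Polish group with a base of
open subgroups at zero is also locally F{\o}lner. Indeed, if $F$ lies in an open
subgroup contained in $U(\varepsilon)$, we may take $\alpha$ uniform on a
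F{\o}lner set of the group generated by $F$.
\end{ex}

\section{On the case of Fr\'echet spaces}

Let $E$ be a real Fr\'echet space; a complex space is regarded as a real one. All
seminorms below are continuous. We use the following standard form of the
definition \cite[Section~4.1]{Pie}. The space $E$ is \emph{nuclear} if for every
seminorm $p$ there are a seminorm $r$, linear functionals $\varphi_i$ and numbers
$c_i\ge0$ such that
\begin{equation}\label{e:nuclear}
p\le\sum_ic_i|\varphi_i|,\qquad|\varphi_i|\le r,\qquad\sum_ic_i\le1 .
\end{equation}
The two estimates in the next proof are of a kind familiar from the theory of
quasi-invariant measures on vector spaces; see \cite{Xia}.

\begin{thm}\label{t:frechet}
A separable Fr\'echet space satisfies the conditions of Theorem~\ref{t:main} if
and only if it is nuclear.
\end{thm}

\begin{proof}
\textbf{Step 1.} Let $E$ be nuclear and $0<\varepsilon<1$. Choose a seminorm $p$
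with $\{p<1\}\subseteq U(\varepsilon)$, and take $r,\varphi_i,c_i$ as in
\eqref{e:nuclear}. The Hilbertian seminorm $h=(\sum_ic_i\varphi_i^2)^{1/2}$
satisfies $p\le h\le r$. In the same way there is a Hilbertian seminorm
$h'\ge r$. Since $|\varphi_i|\le h'$, every finite $h'$-orthonormal system
$(e_j)$ satisfies
\begin{equation}\label{e:hs}
\sum_jh(e_j)^2=\sum_ic_i\sum_j\varphi_i(e_j)^2\le1 .
\end{equation}

Put $t=\varepsilon/10$. Let $F$ be a finite subset of $\{h'<t^2\}$ and let $M$ be
its span. Choose a basis $(e_j)$ of $M$ that consists of an $h'$-orthonormal
system together with a basis of $M\cap\{h'=0\}$. After multiplying the latter
vectors by a large number, the coordinate vector of each $x\in F$ has Euclidean
length at most $2t^2$.

Let $\gamma$ be the law of $t\sum_j\xi_je_j$, where the $\xi_j$ are independent
standard Gaussian variables. A shift of length $s$ moves the standard Gaussian
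measure by at most $s$ in total variation. So $\|\gamma_x-\gamma\|\le2t$ for
$x\in F$. By \eqref{e:hs}, $\int p^2\,d\gamma\le\int h^2\,d\gamma\le t^2$. Hence
some compact set $K\subseteq\{p<1\}$ has $\gamma(K)\ge1-2t^2$. Let $\alpha$ be
$\gamma$ conditioned on $K$. Then $\|\alpha-\gamma\|\le4t^2$, and
\[
\|\alpha_x-\alpha\|\le2t+8t^2<\varepsilon\qquad(x\in F).
\]
Thus $E$ is locally F{\o}lner.

\textbf{Step 2.} Let $E$ be locally F{\o}lner. For a seminorm $p$, let $E'_p$ be
the Banach space of linear functionals $\varphi$ with finite norm
$p^*(\varphi)=\sup\{|\varphi(x)|:p(x)\le1\}$. Given $p$, choose
$\varepsilon\le1$ with $U(\varepsilon)\subseteq\{p\le1\}$. Take the corresponding
$\delta$, and a seminorm $q\ge p$ with $\{q\le1\}\subseteq U(\delta)$.

Let $\varphi_1,\dots,\varphi_m$ be non-zero elements of $E'_p$. Choose $x_i$ with
$q(x_i)\le1$ and $t_i=\varphi_i(x_i)\ge q^*(\varphi_i)/2$. Let $\alpha$ be given
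by Definition~\ref{d:folner} for $F=\{x_1,\dots,x_m\}$. The set
$A_i=\{|\varphi_i|<t_i/2\}$ is disjoint from $A_i-x_i$, and the $\alpha$-measures
of these two sets differ by at most $1/2$. So $\alpha(A_i)\le3/4$, and
$\int\varphi_i^2\,d\alpha\ge t_i^2/16$. Summing over $i$ gives
\[
\sum_iq^*(\varphi_i)^2\le64\int\sum_i\varphi_i^2\,d\alpha
\le64\sup_{p(x)\le1}\sum_i\varphi_i(x)^2 .
\]
This shows that the inclusion $E'_p\to E'_q$ is $2$-summing.

Repeating the argument, we find $r\ge q$ such that the inclusion $E'_q\to E'_r$
is $2$-summing. A composition of two $2$-summing operators is nuclear
\cite[Theorem~5.31]{DJT}. So there are $\psi_i\in(E'_p)'$ and $\chi_i\in E'_r$
with $\sum_i\|\psi_i\|r^*(\chi_i)<\infty$ such that
$\varphi=\sum_i\psi_i(\varphi)\chi_i$ for all $\varphi\in E'_p$. By the
Hahn--Banach theorem,
\[
p(x)=\sup_{p^*(\varphi)\le1}|\varphi(x)|\le\sum_i\|\psi_i\|\,|\chi_i(x)| .
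\]
After rescaling $r$ and the $\chi_i$, this is \eqref{e:nuclear}.
\end{proof}

\begin{ex}
The conditions of Theorem~\ref{t:main} hold in $\R^\N$, in $C^\infty[0,1]$, in
the Schwartz space $\mathcal S(\R^n)$ and in the space of entire functions. They
fail in $C(\R)$ and in every infinite-dimensional separable Banach space. By
Corollary~\ref{c:maps}, no Borel isomorphism between a nuclear and a non-nuclear
separable Fr\'echet space matches their shy sets.
\end{ex}

\section{On Fubini's theorem in a product of two abelian Polish groups}

We now let the parameter range over a second abelian Polish group $H$. To carry
the example of Section~4 over to $H$ we need the following lemma.

\begin{lem}\label{l:colour}
Let $H$ be an uncountable abelian Polish group, let $\delta>0$, and let $\lambda$
be a measure with finite support $\Omega$. There are a Borel map $c:H\to\Omega$
and a finitely valued random element $X$ of $H$ with $|X|<\delta$ such that
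\[
\Pr(c(z+X)\in L)\le4\lambda(L)\qquad\text{for all }z\in H,\ L\subseteq\Omega .
\]
\end{lem}

\begin{proof}
Choose an integer $m$ with $m\lambda(\{\omega\})\ge1$ for all $\omega\in\Omega$.
We first find a finite set $\Phi\subseteq U(\delta)$ in $H$ with
\[
k=\#\Phi\ge m,\qquad\#(\Phi-\Phi)\le2k.
\]
If some $v\in U(\delta/m)$ has order at least $m$, take
$\Phi=\{0,v,\dots,(m-1)v\}$. Otherwise choose $m$ distinct points of
$U(\delta/m^2)$, which is possible because $H$ is not discrete. Each of them has
order less than $m$, so the subgroup $\Phi$ that they generate is finite and lies
in $U(\delta)$.

Join distinct points of $H$ whose difference lies in $\Phi-\Phi$. By
Lemma~\ref{l:kst}, there is a Borel map $c':H\to\{1,\dots,2k\}$ that is injective
on every translate of $\Phi$. Choose a map $e:\{1,\dots,2k\}\to\Omega$ with
\[
\#e^{-1}(\omega)\le\lceil2k\lambda(\{\omega\})\rceil\le4k\lambda(\{\omega\})
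\qquad(\omega\in\Omega).
\]
Then $c=e\circ c'$ and an element $X$ uniform on $\Phi$ have the required
property.
\end{proof}

\begin{thm}\label{t:pairs}
Let $H$ and $G$ be abelian Polish groups. Let $\mathcal F$ be the class of Borel
sets $B\subseteq H\times G$ such that $B_h$ is shy in $G$ for every $h\in H$.

(i) Suppose that $H$ is countable, or $G$ is locally compact, or $H$ is locally
compact and $G$ is locally F{\o}lner. Then every member of $\mathcal F$ is shy.

(ii) Suppose that neither group is locally compact and $G$ is locally F{\o}lner.
Then some member of $\mathcal F$ is Haar ambivalent, and none is prevalent.

(iii) Suppose that $H$ is uncountable and $G$ is not locally F{\o}lner. Then some
member of $\mathcal F$ is prevalent.

Every pair $H,G$ falls under exactly one of these cases.
\end{thm}

\begin{proof}
The last sentence follows from Example~\ref{x:lc}.

\textbf{Case (i).} Let $B\in\mathcal F$. If $H$ is countable, $B$ is a countable
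union of the shy sets $\{h\}\times B_h$. If $G$ is locally compact, a measure on
$\{0\}\times G$ equivalent to the Haar measure of $G$ is transverse to $B$.

In the remaining case, let $\lambda$ be a measure equivalent to the Haar measure
of $H$. By Theorem~\ref{t:main}, some $\nu$ is transverse to $B_h$ for
Haar-almost every $h$. Then for all $(h_0,g)\in H\times G$,
\[
(\lambda\times\nu)(B+(h_0,g))=\int\nu(B_{h-h_0}+g)\,d\lambda(h)=0 .
\]

\textbf{Case (ii).} Suppose that $B\in\mathcal F$ and that $\mu$ is transverse to
the complement of $B$. Let $\lambda$ be the marginal of $\mu$ on $H$, and let
$\nu$ be transverse to $\lambda$-almost all $B_h$. Then
\[
1=\int\mu(B-(0,x))\,d\nu(x)=\int\nu(B_h-y)\,d\mu(h,y)=0 .
\]
So no member of $\mathcal F$ is prevalent.

Take functions $\pi_n^H$ and $\pi_n^G$ from Lemma~\ref{l:profile}, and put
\[
B=\{(h,y):\pi^G_n(y)\le\pi^H_n(h)\text{ for infinitely many }n\}.
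\]
By that lemma, $B\in\mathcal F$. Let $\mu$ be any measure on $H\times G$ with
compact support. Choose $f$ with $\pi_n^G(y)\le f(n)$ for all $n$ and all
$(h,y)\in\supp\mu$. By Lemmas~\ref{l:profile} and \ref{l:basic}(i), there is
$h_0\in H$ such that for $\mu$-almost every $(h,y)$ we have
$\pi^H_n(h+h_0)>f(n)$ for all large $n$. Then $\mu(B-(h_0,0))=1$. So $B$ is not
shy, and hence it is Haar ambivalent.

\textbf{Case (iii).} We use the notation of \eqref{e:S}. For $n\ge1$ apply
Lemma~\ref{l:colour} to $\lambda_n$ with $\delta=2^{-n}$. This gives maps
$c_n:H\to\Omega_n$ and random elements $X_n$, which we take to be independent.
Put $c=(c_n)_n:H\to\Theta^*$, $X=\sum_nX_n$ and
\[
B=\{(h,y):(c(h),y)\notin S\}.
\]
By Theorem~\ref{t:negative}, $B\in\mathcal F$. For $h\in H$, $y\in G$ and
$q\in Q$, conditioning on the summands other than $X_n$ gives
\[
\Pr\bigl(c_n(h+X)\in L_n(y-q)\bigr)\le4\cdot2^{-n}.
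\]
Hence $(h+X,y)\in B$ almost surely. So the law of $(X,0)$ is transverse to the
complement of $B$.
\end{proof}

\begin{rem}
If $Z\subseteq H$ is shy, then $Z\times G$ is shy. So Theorem~\ref{t:pairs}
remains true if the sections $B_h$ are only required to be shy for a prevalent
set of $h$.
\end{rem}

\section{On objective consistent estimates in a locally F{\o}lner group}

Solecki \cite{Sol96} proved that a non-locally-compact Polish group with an
invariant metric contains continuum many disjoint non-shy closed sets. The
objective estimates of \cite[Theorem~6.21]{KKP} come from intersecting these sets
with a prevalent set. An arbitrary non-shy set may miss all of them, so its
partition has to be adapted to it. Fubini's theorem provides such a partition.

\begin{thm}\label{t:split}
Let $G$ be a locally F{\o}lner abelian Polish group that is not locally compact,
and let $A\subseteq G$ be a non-shy Borel set. Then there is a Borel map
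$\Phi:A\to\{0,1\}^\N$ such that $\Phi^{-1}(z)$ is non-shy for every
$z\in\{0,1\}^\N$.
\end{thm}

\begin{proof}
Take $\pi_n$ from Lemma~\ref{l:profile}. For $y\in G$ let $J(y)$ be the infinite
set $\{\pi_n(y)+n:n\in\N\}$. For $Y\subseteq\N$ put
\[
A_Y=\{y\in A:J(y)\setminus Y\text{ is finite}\},\qquad
\mathcal H=\{Y:A_Y\text{ is shy}\}.
\]
The relation $y\in A_Y$ is Borel. By Theorem~\ref{t:positive}(i), the family
$\mathcal H$ has the Baire property. It is closed under finite changes, so it is
meager or comeager \cite[8.47]{Kec}. It is also closed under taking subsets.

\textbf{Step 1.} Suppose that $\mathcal H$ is comeager, and apply
Lemma~\ref{l:chop} to it. A set that misses infinitely many of the intervals
$I_j$ is contained in a set that agrees with $Y_0$ on those intervals. Hence it
belongs to $\mathcal H$.

Form a random set $Y$ by deleting each $I_j$ from $\N$ independently with
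probability $1/j$. Almost surely infinitely many intervals are deleted, and then
$A_Y$ is shy. By Theorem~\ref{t:main}(iv), $\Pr(y\in A_Y)=0$ for a prevalent set
of $y$.

On the other hand, by Lemma~\ref{l:profile}, a prevalent set of $y$ satisfies
$\pi_n(y)>\max I_{2^n}$ for all large $n$. For such $y$ and $n$ we have
$\Pr(\pi_n(y)+n\notin Y)\le2^{-n}$. If moreover $y\in A$, the Borel--Cantelli
lemma gives $\Pr(y\in A_Y)=1$. So $A$ misses the intersection of two prevalent
sets, contrary to the assumption.

\textbf{Step 2.} Thus $\mathcal H$ is meager. Apply Lemma~\ref{l:chop} to its
complement. A set that contains infinitely many of the resulting intervals has a
subset that agrees with $Y_0$ on them. Hence it does not belong to $\mathcal H$.

Index the intervals by the finite binary sequences, and put
$Y_z=\bigcup_mI_{z|m}$ for $z\in\{0,1\}^\N$. Each $A_{Y_z}$ is non-shy. These
sets are pairwise disjoint, because $Y_z\cap Y_{z'}$ is finite for $z\ne z'$ and
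each $J(y)$ is infinite. By the Lusin--Souslin theorem \cite[15.1]{Kec}, the
Borel set $\{(y,z):y\in A_{Y_z}\}$ is the graph of a Borel function on a Borel
subset of $A$. Extend this function by a constant to obtain $\Phi$.
\end{proof}

\begin{defn}[\cite{KKP}]
Let $(\mu_\theta)_{\theta\in\Theta}$ be a statistical structure in $G$, that is,
a family of measures on $G$. A \emph{consistent estimate} is a map
$T:G\to\Theta$ such that every set $T^{-1}(\theta)$ is Borel and has
$\mu_\theta$-measure one. It is \emph{objective} if every set $T^{-1}(\theta)$ is
Haar ambivalent.
\end{defn}

\begin{thm}\label{t:objective}
Let $G$ be a locally F{\o}lner abelian Polish group that is not locally compact,
for example an infinite-dimensional nuclear Fr\'echet space. Let
$(\mu_\theta)_{\theta\in\Theta}$ be a statistical structure in $G$ with at least
two parameters and with a consistent estimate $T$. The following conditions are
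equivalent.

(i) There is an objective consistent estimate.

(ii) Some consistent estimate has a non-shy level set.

(iii) Some non-shy Borel set is $\mu_\theta$-null for every $\theta\in\Theta$.

If these conditions hold, $\Theta$ is a Polish space and $T$ is Borel, then the
objective estimate can be chosen Borel.
\end{thm}

\begin{proof}
Clearly (i) implies (ii). Let $T_1$ be a consistent estimate such that
$T_1^{-1}(\theta_0)$ is non-shy, and let $K$ be a $\sigma$-compact set that
carries $\mu_{\theta_0}$. By Lemma~\ref{l:profile}, the set
$T_1^{-1}(\theta_0)\setminus K$ is non-shy. It is null for every $\mu_\theta$, so
(ii) implies (iii).

Let $A$ be a set as in (iii), and take $\Phi$ from Theorem~\ref{t:split}. Let
$\psi:\{0,1\}^\N\to G$ be a Borel bijection. Define a Borel map $\Psi:G\to G$ to
be $\psi\circ\Phi$ on $A$ and the identity outside $A$, and put $T'=T\circ\Psi$.
The level sets of $T'$ are Borel, and $T'$ is Borel if $T$ is. Since $T'=T$
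outside $A$, the estimate $T'$ is consistent. Every level set of $T$ is
non-empty, so every level set of $T'$ contains a level set of $\Phi$ and is
non-shy. As there are at least two level sets, none of them is prevalent.
\end{proof}

We close with two problems that are not settled here.

\begin{prob}
Does Theorem~\ref{t:objective} hold in every non-locally-compact abelian Polish
group?
\end{prob}

\begin{prob}
Which non-abelian Polish groups with an invariant metric satisfy condition (iv)
of Theorem~\ref{t:main}, when shy sets are defined by two-sided translations?
\end{prob}

\end{document}
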